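# Robust play in matrix games with bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player repeats an unknown $m\times k$ zero-sum game against an arbitrary opponent, and sees the opponent's action and a noisy payoff. We ask the player to secure the value of the game round by round, so that gains against weak moves cannot offset losses against strong ones. UCB achieves $\tilde O(\sqrt{mkT})$ for this *robust regret*. We prove that the minimax rate is $\tilde\Theta(\sqrt{(m+k)T})$. For a given $\varepsilon$, our algorithm falls $\varepsilon$ below the value in only $\tilde O((m+k)/\varepsilon^2)$ rounds, which can be far fewer than the number of entries in the matrix. The method extends to kernelized opponents and to Markov games. We also show that robust regret is linear when the opponent's actions are hidden, and that the factor $mk$ is unavoidable for $m\ge k$ if one algorithm must serve every $\varepsilon$ at once.

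## 1 Securing the value of a zero-sum game

Let $A\in[0,1]^{m\times k}$, with $k\ge2$, list the payments that a row player makes to a column player. Write $\Delta_k$ for the distributions over columns. The value of the game is
$$V^\star=\max_{x\in\Delta_k}\min_i\,(Ax)_i .$$
A column player who knows $A$ can secure an expected payment of $V^\star$ in every round and against every row. We determine how much of this guarantee survives when $A$ has to be learned.

### 1.1 Regret without cancellation

We use the protocol of O'Donoghue, Lattimore and Osband (2021). In round $t$ the learner chooses $x_t\in\Delta_k$. The opponent, who may know $A$, the history and $x_t$, chooses a row $i_t$. A column $j_t\sim x_t$ is then drawn, and the learner sees $i_t$, $j_t$ and a payoff $r_t$ with conditional mean $A_{i_tj_t}$. We write $\mathbb E^t$ for expectation given everything up to and including $i_t$.

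Let $a_t\in[0,1]^k$ be row $i_t$ of $A$. Define the expected payoff and the *shortfall* by
$$g_t=a_t^\top x_t,\qquad \sigma_t=(V^\star-g_t)_+ .$$
The usual regret is $\sum_t(V^\star-g_t)$. It can be zero for a learner that is badly exploited in half of the rounds. The *robust regret* is instead
$$\mathcal R_+(T)=\sum_{t=1}^T\sigma_t=\max_{U\subseteq\{1,\dots,T\}}\ \sum_{t\in U}(V^\star-g_t).$$

This criterion formalizes a theme of O'Donoghue et al. Their $\tilde O(\sqrt{mkT})$ bounds for UCB and K-learning are weaker than the $\tilde O(\sqrt{kT})$ bound for Exp3. They argue that their algorithms are nevertheless more robust, and their experiments report absolute regret and the frequency of negative returns. Their UCB proof does bound $\mathcal R_+$, since it treats each round separately. As far as we know, no better bound was available. The question is whether robustness requires paying for every entry of the matrix.

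### 1.2 Main results

We show that it requires paying only for every row and every column. The table gives minimax orders up to logarithmic factors.

| Criterion | Order | Source |
|---|---|---|
| $\sum_t(V^\star-g_t)$ | $\sqrt{kT}$ | Auer et al. (2002) |
| $\sum_t\sigma_t$ | $\sqrt{(m+k)T}$ | Theorems 1 and 3 |
| $\sum_t\sigma_t^2$, for $m\ge k\ge3$ and large $T$ | $mk$ | UCB and Theorem 4 |
| $\sum_t\sigma_t$, with $i_t$ hidden | $T$ | Section 5 |

The upper bound in the second line is the main result. The difficulty is that the opponent decides which rows are sampled. It can withhold a row until the learner's strategy has moved, and then return to it. We introduce two tools to handle this. The first is a form of exponential weights whose regret bound also controls its total movement over all time scales. The second is a forecaster that predicts the learner's own payoff with total squared error about $m+k$ times that movement.

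We have not optimized constants or logarithms, and both are large.

## 2 Applications

**Robust bandits with unknown stakes.** In a clinical trial, $i_t$ may be a patient characteristic that is revealed only after treatment. A bound on $\mathcal R_+$ holds for every subgroup of patients simultaneously, including subgroups chosen afterwards. Equivalently, it bounds $\sum_t w_t(V^\star-g_t)$ for all stakes $w_t\in[0,1]$, which the learner need never see.

**Opponents with many actions.** Suppose each column's payoff is linear in $d$ features of nature's action, such as traffic conditions. The game then has $kd$ parameters, but our bound is $\tilde O(\sqrt{(k+d)T})$. For a kernel model, $d$ is replaced by the information gain plus the squared norm of a column.

**Self-play.** If $i_t$ is drawn from a mixed strategy $y_t$, Jensen's inequality gives $\mathbb E\sum_t(V^\star-y_t^\top Ax_t)_+\le\mathbb E\mathcal R_+$. Two players who each run our algorithm therefore have expected absolute regret $\tilde O(\sqrt{(m+k)T})$. Each keeps its own guarantee if the other deviates.

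## 3 Robust learning in repeated games

### 3.1 Gated exponential weights

**Assumption 1.** The payoffs $r_t$ lie in $[0,1]$. There are known features $\varphi(i)$ in a Hilbert space, with $\|\varphi(i)\|\le1$, and a known $D\ge1$ such that $A_{ij}=\varphi(i)^\top\theta_j$ with $\|\theta_j\|^2\le D$. Moreover, for every sequence of $T$ rows,
$$\log\det\Big(I+\sum_t\varphi(i_t)\varphi(i_t)^\top\Big)\le D .$$

The set of rows may be infinite. Every $A\in[0,1]^{m\times k}$ has such features: take the standard basis of $\mathbb R^m$ and $D=m\log(e+T)$. For $\delta\in(0,1/2]$ put
$$L=\log(12k^2T^3/\delta),\qquad C=25600\,(k+D)L^7,\qquad K=31\,CL^2 .$$
Then $K=\tilde O(k+D)$ and $L\ge\max\{4,\ 2\log k,\ 2+\log_2T\}$.

The algorithm consists of *runs*. A run has a target $v$, and it uses a payoff to correct its strategy only when it forecasts that $g_t<v$. Each run discards earlier data and numbers its rounds $t=0,1,\dots$. Minima, square roots and positive parts of vectors are taken coordinatewise.

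**Movement.** Call a pair of integers $0\le s<t$ *dyadic* if $t-s=2^l$ for some $l\ge0$ and $2^l$ divides $s$. Define
$$Q_n=\sum_{(s,t)\text{ dyadic},\ t\le n}\|\sqrt{x_t}-\sqrt{x_s}\|^2 .$$

**Forecast.** For $\tau\ge1$, let $\tau^-$ be $\tau$ with the last 1 in its binary expansion changed to 0. The *ancestors* of $t$ are $t,t^-,(t^-)^-,\dots,0$. Put
$$\mu_{\tau,t}=\min_{\tau\le s\le t}x_s,\qquad \beta_0=0,\qquad\beta_\tau=\mu_{\tau^-,\tau},\qquad u_{\tau,t}=(\mu_{\tau,t}-\beta_\tau)_+ .$$
For $\tau\ge1$ we have $u_{\tau,t}=\mu_{\tau,t}-\mu_{\tau^-,t}$. Telescoping gives
$$x_t=\sum_{\tau\text{ ancestor of }t}u_{\tau,t}.\tag{1}$$
The piece $u_{\tau,t}$ has been part of every strategy since round $\tau$, so we evaluate it using the data since $\tau$. With $\varphi_t=\varphi(i_t)$, define
$$\Lambda_t^\tau=I+\sum_{s=\tau}^{t-1}\varphi_s\varphi_s^\top,\qquad h_t^\tau=\varphi_t^\top(\Lambda_t^\tau)^{-1}\varphi_t,$$
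$$\hat r^\tau_{tj}=\frac{r_t\mathbf 1(j_t=j)}{x_{tj}}\,\mathbf 1(kx_{tj}\ge h_t^\tau),\qquad \hat a_t^\tau=\sum_{s=\tau}^{t-1}\big(\varphi_t^\top(\Lambda_t^\tau)^{-1}\varphi_s\big)\,\hat r_s^\tau .$$
The forecast $\hat g_t$ is the projection onto $[0,1]$ of $\sum_\tau(\hat a_t^\tau)^\top u_{\tau,t}$, summed over the ancestors of $t$. It depends on $i_t$, but not on $j_t$ or $r_t$.

> **Algorithm 1: gated exponential weights with accuracy $\varepsilon$**
>
> Execute $\mathrm{Run}(1),\ \mathrm{Run}(1-\varepsilon),\ \mathrm{Run}(1-2\varepsilon),\dots$ until $T$ rounds have been played.
>
> $\mathrm{Run}(v)$: let $x_0$ be uniform and $G_0=0$. For $t=0,1,\dots$:
>
> 1. Play $x_t$ and observe $i_t,j_t,r_t$.
> 2. Set $\hat\sigma_t=(v-\hat g_t)_+$, $\ \lambda_t=\hat\sigma_t/(2C)$ and $G_{t+1}=G_t+\hat\sigma_t^2$.
> 3. Set $\hat\ell_{tj}=\lambda_t(1-r_t)\mathbf 1(j_t=j)/(x_{tj}+\lambda_t)$.
> 4. Set $x_{t+1}=\arg\min_{x\in\Delta_k}\big\{\hat\ell_t^\top x+\sum_{s:\,(s,t+1)\text{ dyadic}}\mathrm{KL}(x\|x_s)\big\}$.
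> 5. Stop the run if $G_{t+1}/(2C)+Q_{t+1}>5L^2$.

If step 4 has $q$ anchors $x_s$, then $x_{t+1}\propto e^{-\hat\ell_t/q}\prod_s x_s^{1/q}$. The normalizing sum is at most one by the AM–GM inequality, and $\hat\ell_t\in[0,1]^k$. By induction,
$$x_{tj}\ge e^{-t}/k.\tag{2}$$
For an unstructured matrix, a round takes $O(k\log T)$ arithmetic operations.

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$. Against any opponent, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R_+(T)\le2\varepsilon T+\frac{KL}{4\varepsilon}\qquad\text{and}\qquad\#\{t\le T:\sigma_t\ge2\varepsilon\}\le\frac{2K}{\varepsilon^2}.$$
*With $\varepsilon=\sqrt{KL/(8T)}$ the robust regret is at most $\sqrt{2KLT}$. For an $m\times k$ matrix this is $\tilde O(\sqrt{(m+k)T})$.*

*Proof.* There are at most $T$ runs. Apply Lemma 1 below to each, conditionally on the history at its start. With probability at least $1-\delta$, its conclusions hold for all of them.

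Number the runs backwards, so that $p=1$ is the last, and let $v_p$ be the target of run $p$. The first target used is $1\ge V^\star$, and every run that stops has a target above $V^\star$. Hence $v_p\ge V^\star+(p-2)\varepsilon$. In a round of run $p$,
$$V^\star-2\varepsilon-g_t\ \le\ (v_p-g_t)-p\varepsilon\ \le\ \frac{(v_p-g_t)_+^2}{4p\varepsilon}.$$
Summing gives $\sum_t(\sigma_t-2\varepsilon)_+\le\sum_{p\le T}K/(4p\varepsilon)\le KL/(4\varepsilon)$, which proves the first claim.

If $\sigma_t\ge2\varepsilon$ in run $p$, then $v_p-g_t\ge p\varepsilon$. Run $p$ has at most $K/(p\varepsilon)^2$ such rounds, and $\sum_pp^{-2}\le2$. ∎

The theorem also covers the model of O'Donoghue et al., where $r_t=A_{i_tj_t}+\eta_t$ with i.i.d. 1-sub-Gaussian noise. Let $b=\sqrt{2\log(2T/\delta)}$ and give the algorithm $(r_t+b)/(1+2b)$, projected onto $[0,1]$. With probability at least $1-\delta$, play coincides with play under the noise $\eta_t\mathbf 1(|\eta_t|\le b)$. That process satisfies Assumption 1 for the matrix $A/(1+2b)$ plus a constant. Shortfalls are therefore rescaled only by $1+2b$.

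**Lemma 1.** *Fix $v\le1$. With probability at least $1-\delta/T$, the following hold for every $n\le T$ such that $\mathrm{Run}(v)$ lasts at least $n$ rounds.*

*(a) If the run stops after $n$ rounds, then no $u\in\Delta_k$ has $a_t^\top u\ge v$ for all $t<n$. In particular, $v>V^\star$.*

*(b) $\sum_{t<n}(v-g_t)_+^2\le K$.*

*Proof.* For the analysis, continue the run to $T$ rounds with step 5 disabled, using arbitrary rows. Lemmas 2 and 3 below refer to this continuation. Suppose both of their conclusions hold.

For (a), suppose such a $u$ exists. Then
$$\lambda_ta_t^\top(u-x_t)\ge\frac{\hat\sigma_t(v-g_t)}{2C}\ge\frac{\hat\sigma_t^2-\hat\sigma_t|\hat g_t-g_t|}{2C}\ge\frac{\hat\sigma_t^2-(\hat g_t-g_t)^2}{4C}.$$
Since $C\ge6k$, we also have $3k\sum_{t<n}\lambda_t^2\le G_n/(8C)$. The two lemmas now give
$$\frac{G_n}{4C}-\frac{1+Q_n}{4}+\frac{Q_n}2\le L^2+\frac{G_n}{8C}.$$
Thus $G_n/(2C)+Q_n\le4L^2+1\le5L^2$, and the run does not stop.

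For (b), the run did not stop after $n-1$ rounds, so $G_n\le10CL^2+1$ and $Q_{n-1}\le5L^2$. By Lemma 3,
$$\sum_{t<n}(v-g_t)_+^2\le2G_n+2C(1+Q_{n-1})\le31\,CL^2.\qquad∎$$

When $V^\star$ is known, as in a symmetric game, $\mathrm{Run}(V^\star)$ alone gives the stronger bound $\sum_t\sigma_t^2\le K$.

### 3.2 Regret controls movement

Ordinary mirror descent bounds the squared distances between consecutive iterates, which still allows it to cycle slowly many times. The anchors in step 4 bound movement at every time scale, at a cost of $\log k$ per scale.

**Lemma 2.** *With probability at least $1-\delta/(2T)$, for all $n\le T$ and $u\in\Delta_k$,*
$$\sum_{t<n}\lambda_ta_t^\top(u-x_t)+\frac{Q_n}{2}\le L^2+3k\sum_{t<n}\lambda_t^2 .$$

*Proof.* By optimality in step 4, the vector $\hat\ell_t+\sum_s(\log x_{t+1}-\log x_s)$ is constant across coordinates. Taking its inner product with $x_{t+1}-u$ gives
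$$\hat\ell_t^\top(x_{t+1}-u)+\sum_s\mathrm{KL}(x_{t+1}\|x_s)=\sum_s\big[\mathrm{KL}(u\|x_s)-\mathrm{KL}(u\|x_{t+1})\big].$$
Sum over $t<n$. For each of the at most $L$ dyadic lengths, the right side telescopes to at most $\log k$.

The variational formula for KL divergence gives
$$-2\hat\ell_t^\top x_{t+1}-\mathrm{KL}(x_{t+1}\|x_t)\le\log\sum_jx_{tj}e^{-2\hat\ell_{tj}}\le-2Z_t,\qquad Z_t:=\sum_jx_{tj}\hat\ell_{tj}(1-\hat\ell_{tj}).$$
The pair $(t,t+1)$ is dyadic, and $\mathrm{KL}(x\|x')\ge\|\sqrt x-\sqrt{x'}\|^2$. Therefore
$$\sum_{t<n}(Z_t-\hat\ell_t^\top u)+Q_n/2\le L\log k.\tag{3}$$

The rest is the implicit exploration argument of Neu (2015). Let $\ell_t=\mathbf 1-a_t$ and $z=\lambda_t(1-r_t)\mathbf 1(j_t=j)/x_{tj}$. Then $\hat\ell_{tj}\le z/(1+z)\le\log(1+z)$, so $\mathbb E^te^{\hat\ell_{tj}}\le e^{\lambda_t\ell_{tj}}$. Also $Z_t\in[0,\lambda_t]$, and
$$\mathbb E^tZ_t\ge\sum_j\frac{\lambda_t\ell_{tj}x_{tj}^2}{x_{tj}+\lambda_t}-k\lambda_t^2\ge\lambda_t\ell_t^\top x_t-2k\lambda_t^2 .$$
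By Hoeffding's lemma and Ville's inequality, outside an event of probability $(k+1)e^{-L}\le\delta/(2T)$ we have, for all $n$ and $j$,
$$\sum_{t<n}\hat\ell_{tj}\le\sum_{t<n}\lambda_t\ell_{tj}+L,\qquad\sum_{t<n}Z_t\ge\sum_{t<n}\big(\lambda_t\ell_t^\top x_t-3k\lambda_t^2\big)-L .$$
Substitute these into (3) and use $L\log k+2L\le L^2$. ∎

### 3.3 Movement controls forecast error

The pieces $u_{\tau,t}$ depend on the same data that is used to evaluate them. We handle this by chaining, together with a regression bound that holds in all directions simultaneously. Write $\|u\|_\mu^2=\sum_ju_j^2/\mu_j$.

**Lemma 3.** *With probability at least $1-\delta/(2T)$, for all $1\le n\le T$,*
$$\sum_{t<n}(\hat g_t-g_t)^2\le C(1+Q_{n-1}).$$

*Proof.* Work on the event of Lemma 4 below, and put $C_0=6400(k+D)L^2$. Fix $\tau<n$. The times $t<n$ that have $\tau$ as an ancestor form an interval $I_\tau$ starting at $\tau$. Halve this interval repeatedly down to singletons, which gives a binary tree with at most $L$ levels.

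Write $\bar J$ for the last element of a node $J$. Set $d_J=u_{\tau,\bar J}$ at the root, and $d_J=u_{\tau,\bar J}-u_{\tau,\bar J'}$ for a node with parent $J'$. Since $u_{\tau,t}$ is nonincreasing in $t$, three facts follow.

- We have $d_J\ge0$ and $u_{\tau,t}=\sum_{J\ni t}d_J$.
- The $d_J$ in one level sum to at most $u_{\tau,\tau}=x_\tau-\beta_\tau$, because the intervals $(\bar J,\bar J']$ in that level are disjoint.
- Coordinatewise, $d_J/\mu_{\tau,\bar J}\le(1-\beta_\tau/\mu_{\tau,\bar J})_+\le1-\beta_\tau/x_\tau$.

Cauchy–Schwarz and Lemma 4 then give
$$\sum_{t\in I_\tau}\big((\hat a_t^\tau-a_t)^\top u_{\tau,t}\big)^2\le LC_0\sum_J\|d_J\|^2_{\mu_{\tau,\bar J}}\le L^2C_0\|x_\tau-\beta_\tau\|_{x_\tau}^2.\tag{4}$$

The last squared norm equals one for $\tau=0$. For $\tau\ge1$ it is at most
$$4\|\sqrt{x_\tau}-\sqrt{\beta_\tau}\|^2\le4\sum_j\max_{\tau^-\le s\le\tau}(\sqrt{x_{\tau j}}-\sqrt{x_{sj}})^2 .$$
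Each such $s$ is joined to $\tau$ by a chain of at most $L$ dyadic pairs inside $[\tau^-,\tau]$. By Cauchy–Schwarz, the display is at most $4L$ times the sum of the terms of $Q_{n-1}$ whose pairs lie in $[\tau^-,\tau]$. A given pair lies in at most one such interval of each length. Hence
$$\sum_{\tau<n}\|x_\tau-\beta_\tau\|_{x_\tau}^2\le1+4L^2Q_{n-1}.$$

Finally, $t$ has at most $L$ ancestors, and projection onto $[0,1]$ cannot increase the error. By (1), (4) and Cauchy–Schwarz, the total squared error is at most $L^3C_0(1+4L^2Q_{n-1})\le C(1+Q_{n-1})$. ∎

The next proof uses the matrix Freedman inequality (Tropp, 2011). Let $X_t$ be symmetric $N\times N$ martingale differences such that, almost surely, $\lambda_{\max}(X_t)\le R$ and $\|\sum_t\mathbb E^tX_t^2\|\le\nu$. Then some partial sum has $\lambda_{\max}\ge z$ with probability at most $N\exp\big(-\frac{z^2/2}{\nu+Rz/3}\big)$.

**Lemma 4.** *With probability at least $1-\delta/(2T)$, for all $0\le\tau\le t<T$ and all $u\in\mathbb R^k$,*
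$$\sum_{s=\tau}^t\big((\hat a_s^\tau-a_s)^\top u\big)^2\le6400(k+D)L^2\,\|u\|^2_{\mu_{\tau,t}} .$$

*Proof.* Fix $\tau$ and drop it from the superscripts. We have $h_t\le1$ and $\det\Lambda_{t+1}=(1+h_t)\det\Lambda_t$. Since $h\le2\log(1+h)$ on $[0,1]$, it follows that $\sum_th_t\le2D$.

*Step 1: a copy of each column for each probability scale.* The weights $\mu_{\tau,t}$ are not known at time $\tau$. We therefore use vectors indexed by pairs $(j,p)$ with $0\le p\le2T+k$. Their dimension is $N\le4k^2T$. Define
$$\omega_t(j,p)=2^{-p/2}\,\mathbf 1\big((\mu_{\tau,t})_j\ge2^{-p}\big),\qquad\zeta_t(j,p)=\omega_t(j,p)(\hat r_{tj}-a_{tj}).$$
Note that $\sum_p\omega_t(j,p)^2\le2x_{tj}$. Let $\Theta_\tau$ have columns $-\omega_\tau(j,p)\theta_j$, and put
$$\Theta_{t+1}=\Theta_t+\varphi_t\zeta_t^\top,\qquad e_t=\Theta_t^\top\Lambda_t^{-1}\varphi_t,\qquad\Pi_t=\Theta_t^\top\Lambda_t^{-1}\Theta_t,\qquad W_t=\sum_{s=\tau}^te_se_s^\top .$$
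If $\omega_t(j,p)\ne0$, then $\omega_s(j,p)=2^{-p/2}$ for all $\tau\le s\le t$. Substituting $a_{sj}=\varphi_s^\top\theta_j$ then gives
$$e_t(j,p)=2^{-p/2}(\hat a_{tj}-a_{tj}).\tag{5}$$
We also have $\|\Pi_\tau\|\le2D$ and $\|e_t\|^2\le h_t\|\Pi_t\|$. The Sherman–Morrison formula gives
$$\Pi_{t+1}-\Pi_t=\frac{-e_te_t^\top+e_t\zeta_t^\top+\zeta_te_t^\top+h_t\zeta_t\zeta_t^\top}{1+h_t}.\tag{6}$$

*Step 2: bias and noise.* Write $\zeta_t=b_t+\xi_t$ with $b_t=\mathbb E^t\zeta_t$. Only columns with $x_{tj}<h_t/k$ are biased, so $\|b_t\|^2\le2h_t$.

The noise is $\xi_t=w_t-\mathbb E^tw_t$, where $w_t(j,p)=\omega_t(j,p)\hat r_{tj}$. The vector $w_t$ is supported on the block $j=j_t$, and
$$\|w_t\|^2\le(2/x_{tj_t})\,\mathbf 1(kx_{tj_t}\ge h_t).$$
So $\mathbb E^tw_tw_t^\top$ is block diagonal, and each block has trace at most 2. In particular $\|\mathbb E^tw_t\|^2\le2$. It follows that
$$\mathbb E^t\xi_t\xi_t^\top\preceq2I,\qquad\mathbb E^t\|\xi_t\|^2\le2k,\qquad h_t\|\xi_t\|^2\le8k.\tag{7}$$

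Define the martingale differences
$$X_t=\frac{e_t\xi_t^\top+\xi_te_t^\top+2h_t(\xi_t\xi_t^\top-\mathbb E^t\xi_t\xi_t^\top)}{1+h_t}.$$
In (6), use $eb^\top+be^\top\preceq\frac12ee^\top+2bb^\top$ and $\zeta\zeta^\top\preceq2\xi\xi^\top+2bb^\top$. This gives $\Pi_{t+1}-\Pi_t\preceq-\frac14e_te_t^\top+X_t+12h_tI$. Summing,
$$\Pi_{t+1}+\tfrac14W_t\preceq26D\,I+\sum_{s=\tau}^tX_s.\tag{8}$$

*Step 3: concentration.* Let $z=400(k+D)L^2$. Let $t^*$ be the first time at which the sum in (8) has $\lambda_{\max}\ge z$. For $t\le t^*$, applying (8) at the previous time gives
$$\|\Pi_t\|\le2z,\qquad\|e_t\|^2\le2zh_t,\qquad\|W_t\|\le8z+\|e_t\|^2\le10z .$$
For these $t$, (7) gives $\lambda_{\max}(X_t)\le8\sqrt{zk}+16k\le12\sqrt{zk}$.

For the variance, use $(Y+Y')^2\preceq2Y^2+2Y'^2$ for symmetric matrices, together with
$$(e\xi^\top+\xi e^\top)^2\preceq2\|\xi\|^2ee^\top+2\|e\|^2\xi\xi^\top .$$
With (7), these give
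$$\mathbb E^tX_t^2\preceq8k\,e_te_t^\top+(16z+128k)h_tI .$$
The sum over $t\le t^*$ thus has norm at most $90z(k+D)$. Applying the Freedman inequality to the stopped martingale,
$$\mathbb P(t^*<T)\le N\exp\Big(-\frac{z/2}{90(k+D)+4\sqrt{zk}}\Big)\le Ne^{-L}.$$
A union bound over $\tau$ costs at most $4k^2T^2e^{-L}\le\delta/(2T)$. On the remaining event, (8) gives $\|W_t\|\le8z$ for all $\tau$ and $t$.

*Step 4: choosing the scales in hindsight.* Given $t$ and $u$, choose $p_j$ with $(\mu_{\tau,t})_j/2<2^{-p_j}\le(\mu_{\tau,t})_j$. By (2), $p_j\le2T+k$. Let $\tilde u(j,p_j)=2^{p_j/2}u_j$, with all other entries zero. By (5), the sum in the lemma equals $\tilde u^\top W_t\tilde u$. This is at most $8z\|\tilde u\|^2\le16z\|u\|^2_{\mu_{\tau,t}}$. ∎

### 3.4 Markov games

Consider an unknown episodic zero-sum Markov game with $H$ steps, $S$ states per step, $m\times k$ actions per state and rewards in $[0,1]$. The initial state $s_1$ is fixed and the opponent's actions are observed. Let $V_h^\star$ be the minimax value functions. In episode $n$ the learner chooses a Markov policy, the opponent replies with any policy, and $J_n$ is the expected return of the pair.

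**Theorem 2.** *For each $\varepsilon\in(0,1]$ and $T$, there is an algorithm for which the expected number of episodes $n\le T$ with $J_n<V_1^\star(s_1)-\varepsilon$ is $\tilde O\big(H^6S^2(m+k)/\varepsilon^3\big)$.*

*Proof.* Put $\gamma=\varepsilon/(2H)$ and $\delta=1/(2H^5T)$. Keep targets $v_h(s)$, initially $H-h+1$, with $v_{H+1}=0$. At each $(h,s)$, execute $\mathrm{Run}(v_h(s)/H)$ on the payoffs $(r+v_{h+1}(s'))/H$, where $s'$ is the next state. When a run stops, wait until the episode ends and lower its target by $\gamma$, truncating at zero. Then restart that run and all runs at step $h-1$. Each run thus faces a fixed matrix.

At most $HT$ runs are visited, so Lemma 1 holds for all of them except with probability $H\delta$. On this event, a target is lowered only when it exceeds the value of its stage game. Induction then gives $v_h\ge V_h^\star-(H-h+1)\gamma$. Each target is lowered at most $\lceil H/\gamma\rceil$ times, so there are $O(S^2H^2/\gamma)$ runs.

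Let $f_{n,h}$ be $v_h(s_h)$ minus the mean of $r+v_{h+1}(s')$, given the past, the state and the opponent's action. Lemma 1(b) gives
$$\mathbb E\sum_{n,h}(f_{n,h})_+^2=O(H^4S^2K/\gamma),$$
where the failure event contributes at most one. By telescoping, $v_1(s_1)-J_n$ is the expectation of $\sum_hf_{n,h}$ given the history and the two policies. Hence
$$\mathbb E\sum_n(v_1(s_1)-J_n)_+^2=O(H^5S^2K/\gamma).$$
On the good event, every episode counted in the theorem has $v_1(s_1)-J_n\ge\varepsilon/2$. The failure event adds at most one to the expected count. ∎

## 4 Lower bounds

### 4.1 Every row has a cost

Unlike the usual regret, robust regret must grow with $m$, even when $k=2$. The proof uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Theorem 3.** *Let the noise be $\mathcal N(0,1)$, let $T\ge m+k$, and put $n=\lceil\log_2(4m)\rceil$. For every algorithm there are a game and a fixed sequence of rows with*
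$$\mathbb E\,\mathcal R_+(T)\ge\max\Big\{\frac{\sqrt{(k-1)T}}{27},\ \frac{\sqrt{mT}}{23\,n^{5/2}}\Big\}.$$

*Proof.* With identical rows, the first term is the bandit lower bound (Lattimore and Szepesvári, 2020, Theorem 15.2).

For the second, let $Z+n$ be binomial with parameters $(2n,1/2)$. Every polynomial $f$ of degree below $2n$ satisfies $\mathbb E[(-1)^Zf(Z)]=0$. So $Z$ is even with probability $1/2$, and the first $n-1$ moments of $Z^2$ are the same under either parity. Since $\binom{2n}{n}\ge4^n/(2\sqrt n)$,
$$\mathbb P(Z=0\mid\text{even})\ge n^{-1/2},\qquad\mathbb P(Z^2=1\mid\text{odd})\ge n^{-1/2}.$$

Let $N=\lceil T/m\rceil$ and $\gamma=1/(2n^2\sqrt N)$. Choose a parity uniformly, and draw $Z_1,\dots,Z_m$ independently from the law of $Z$ given that parity. Set $A_{i1}=\gamma Z_i^2$, and set all other entries to $\gamma/2$. The opponent cycles through the rows.

Reveal $N$ samples of each $A_{i1}$ in advance. By sufficiency, the learner's play is a randomized function of the variables $Y_i\sim\mathcal N(U_i,1)$, where $U_i=\sqrt NA_{i1}\in[0,1/2]$. Let $d_q$ be the difference between the $q$th moments of $U_i$ under the two parities. Expand the two densities of $Y_i$ in Hermite polynomials and apply Cauchy–Schwarz. Their total variation distance is at most
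$$\tfrac12\Big(\sum_qd_q^2/q!\Big)^{1/2}\le\tfrac12\Big(\sum_{q\ge n}4^{-q}\Big)^{1/2}\le2^{-n}\le\frac1{4m}.$$

Fix a round $t$ with row $i$, and consider two events.

- The parity is even and $Z_i=0$. Then $V^\star\ge\gamma/2$, so $\sigma_t\ge\gamma x_{t1}/2$.
- The parity is odd and $Z_i^2=1$. Then $V^\star\ge\gamma$, so $\sigma_t\ge\gamma(1-x_{t1})/2$.

Each event has probability at least $1/(2\sqrt n)$. The two conditional laws of $(Y_1,\dots,Y_m)$ are within total variation $1/(2n^2)+1/4\le1/2$. Therefore $\mathbb E\sigma_t\ge\gamma/(8\sqrt n)$. Sum over $t$ and use $N\le2T/m$. ∎

### 4.2 Where UCB is optimal

UCB plays a maximin strategy of an upper confidence matrix $\tilde A^t$. Whenever $\tilde A^t\ge A$, Jensen's inequality gives $\sigma_t^2\le\sum_jx_{tj}(\tilde A^t_{i_tj}-A_{i_tj})^2$. Summing the squared confidence widths gives $\mathbb E\sum_t\sigma_t^2=\tilde O(mk)$. Lemma 1 improves this to $\tilde O(m+k)$ when $V^\star$ is known. When it is unknown, the product is necessary.

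**Theorem 4.** *Let $m\ge k\ge3$ and $T\ge m^4k^6$. For every algorithm there are a game with noiseless payoffs and a fixed sequence of rows with $\mathbb E\sum_{t\le T}\sigma_t^2\ge mk/30000$.*

*Proof.* Let $P=\lfloor k/3\rfloor$ and $n=m-P$, so that $nP\ge2mk/15$. Suppose, for a contradiction, that an algorithm always achieves $\mathbb E\sum_t\sigma_t^2\le M:=nP/4000$.

*The game.* Choose disjoint blocks $\mathcal C_1,\dots,\mathcal C_P$ of three columns each. Draw $c_p\in\mathcal C_p$ and bits $B_{ip}$ independently and uniformly. There are two kinds of rows.

- *Attack row* $i\le n$ equals $B_{ip}$ on column $c_p$ and $1-B_{ip}$ on the other two columns of $\mathcal C_p$. It is zero on any leftover columns.
- *Lure row* $p\le P$ equals $v_p$ on $\mathcal C_p$ and $v_p-\gamma$ elsewhere. Here $\gamma=1/(24P)$ and $v_p=1/2-(p-1)\gamma$.

Let $A^{(p)}$ be this matrix with lure rows $p+1,\dots,P$ replaced by ones. Mixing $c_p$ equally with another column of $\mathcal C_p$ shows that $A^{(p)}$ has value at least $v_p$. The true game is $A^{(P)}$.

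Divide time into segments $(p,i)$, in lexicographic order, each of length $N=\lfloor T/(nP)\rfloor\ge729n^3P^5$. In segment $(p,i)$ the opponent plays lure row $p$, except in one uniformly random round where it plays attack row $i$.

*The learner must follow the lure.* In segment $(p,i)$, let $o_t$ be the mass of $x_t$ outside $\mathcal C_p$. Until the attack, the observations are those of the game $A^{(p)}$ with this attack omitted. In that game $\sigma_t\ge\gamma o_t$ throughout the segment. At the uniformly chosen attack time we therefore have
$$\mathbb Eo_t\le\sqrt{M/(\gamma^2N)}\le1/(70nP).$$
So at any given attack, with probability at least $1/2$, we have $o_t\le1/16$ and every earlier attack drew a column from its own segment's block.

*The attacks succeed.* Condition on any such history. Each earlier attack revealed a different fair bit or its complement. Hence $(c_p,B_{ip})$ is still uniform. With probability at least $1/6$, we have $B_{ip}=1$ and $c_p$ has the least mass in its block. In that case
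$$\sigma_t\ge v_P-\tfrac13-\tfrac1{16}\ge\tfrac1{16}.$$
Summing over the $nP$ attacks gives $\mathbb E\sum_t\sigma_t^2\ge nP/3072>M$. This is an average over games and fixed row sequences, so we have a contradiction. ∎

Suppose one algorithm had at most $M/\varepsilon^2$ expected rounds with $\sigma_t>\varepsilon$, for all $\varepsilon$ at once. Integrating over $\varepsilon$ gives $\mathbb E\sum_t\sigma_t^2\le1+M\log T$, so Theorem 4 forces $M=\tilde\Omega(mk)$. Theorem 1 achieves $\tilde O(m+k)$ for any single $\varepsilon$. In square games there is thus a quadratic gap between PAC guarantees and uniform-PAC guarantees of the kind introduced by Dann, Lattimore and Brunskill (2017).

## 5 Adversarial bandits and self-play

Adversarial bandit algorithms ignore $i_t$, and this rules out sublinear robust regret. Take two complementary rows on three columns, where the first row is the indicator of a uniformly random column $c$. The value is $1/2$. If the opponent picks rows by fair coin flips, the payoffs are independent fair bits whatever the learner does. Without $i_t$, the strategy $x_t$ is therefore independent of $c$. With probability at least $1/6$, the first row is played and $x_{tc}\le1/3$. Hence
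$$\mathbb E\,\mathcal R_+(T)\ge T/36 .$$
This gives a worst-case sense in which algorithms that use the matrix structure outperform every variant of Exp3.

Later work on this protocol has mostly sought instance-dependent bounds on signed regret. Maiti, Jamieson and Ratliff (2025) obtain polylogarithmic regret for $2\times2$ games, and Zhang (2026a) does so for all finite games. These methods use surplus in some rounds to pay for losses in others, which robust regret does not allow. Ito et al. (2026) compete with the smaller pure-strategy maximin value.

Bounds additive in $m$ and $k$ were known when *both* players follow the algorithm. They go back to the sublinear solver of Grigoriadis and Khachiyan (1995). The closest result is that of Zhang (2026b), who improves on Hait et al. (2026) and obtains a last-iterate gap of $\tilde O(\sqrt{d/t})$ in $d\times d$ games. That method prescribes the opponent's mixed strategy and uses it in importance weights, so it does not apply to an arbitrary opponent. Against arbitrary opponents, the PAC bounds for stochastic games of Brafman and Tennenholtz (2002) and Wei, Hong and Lu (2017) grow with the number of joint actions. Theorem 2 removes this product in the episodic setting, with an $\varepsilon^{-3}$ dependence on the accuracy.

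Several of our ingredients have precedents. Regret without cancellation is studied for constrained problems by Efroni, Mannor and Pirotta (2020). Updating only on mistakes is the principle of Winnow (Littlestone, 1988), and the loss estimator is due to Kocák et al. (2014). Pulling iterates towards earlier ones appears in recursive regularization (Allen-Zhu, 2018) and in the Lookahead optimizer (Zhang et al., 2019). The forecast is a form of multilevel Monte Carlo (Giles, 2008), and the chaining in Lemma 3 is the Rademacher–Menshov argument.

## 6 Conclusion

Securing the value of an unknown game round by round costs $\tilde\Theta(\sqrt{(m+k)T})$. The learner must observe its opponent, but it only needs to forecast the payoff of its own current strategy. The $mk$ dependence of UCB is nonetheless optimal for squared shortfall when $m\ge k$ and the horizon is long.

We do not know whether Theorem 2 holds with $\varepsilon^{-2}$ in place of $\varepsilon^{-3}$. It is also open whether a simpler method, such as a variant of K-learning, attains the additive rate with practical constants.

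## References

- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret. NeurIPS, 2017.
- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. Preprint, 2020.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
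- S. Ito, H. Luo, A. Maiti, T. Tsuchiya, Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- A. Maiti, K. Jamieson, L. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, 2025.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
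- B. O'Donoghue, T. Lattimore, I. Osband. Matrix games with bandit feedback. UAI, 2021. arXiv:2006.05145.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Online reinforcement learning in stochastic games. NeurIPS, 2017.
- M. Zhang, J. Lucas, J. Ba, G. Hinton. Lookahead optimizer: $k$ steps forward, 1 step back. NeurIPS, 2019.
- Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026a.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026b.
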